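# An Exact Self-Annealing Law for a Streaming Cross Entropy Algorithm at Almost Every Quantile Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The streaming cross entropy (CE) method of Joseph and Bhatnagar samples one point per iteration and follows the elite threshold by stochastic approximation. We determine the long-run behaviour of its recursions when the update gate is removed. The objective is bounded, the dimension is at least five, and the global maximum is well separated and nondegenerate, with a Lipschitz Hessian nearby. Take a large fixed weight exponent, almost any admissible quantile level, and polynomial step sizes from an open range in which the threshold is the faster variable. We prove that the Gaussian model then approaches, almost surely and in total variation, a Gibbs density whose inverse temperature is an explicit multiple of a power of the iteration number. No Lyapunov or stability hypothesis is needed, and averaged noisy evaluations are allowed. With a single step size the inverse temperature is linear in time, the law holds with positive probability, and faster convergence has probability zero. The law fails almost surely at rational levels up to $1/10$ when the mixing weight is at most $1/5$.

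## 1 Introduction

Many optimization problems offer nothing but evaluations of a multimodal objective, and these may be noisy. The CE method [2] handles them by repeatedly fitting a distribution to the best fraction of a batch of samples. Joseph and Bhatnagar [1] replaced the batches by recursions that process one sample at a time. They aimed to track the ideal, infinite-sample CE method and to reach the global optimum by mixing in a fixed exploration density.

This paper asks what such recursions do in the limit, and how fast. The answer is governed by the finite resolution of the threshold recursion, an effect that the usual ODE analysis does not see.

## 2 Problem Statement and Background

We seek the maximizer of a Borel function $H:\mathbb R^m\to[H_l,H_u]$.

**Assumption 1.** The dimension is $m\ge5$. There is a point $x^*$ with $\sup_{|x-x^*|\ge\delta}H(x)<H^*:=H(x^*)$ for every $\delta>0$. Near $x^*$ the function has a Lipschitz Hessian, and $A=-\nabla^2H(x^*)$ is positive definite.

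Elsewhere $H$ may have jumps, plateaus and any number of local maxima. A problem in lower dimension can be padded with dummy coordinates $x'$ and the penalty $-\min(|x'|^2,1)$.

The convergence theorem of [1] assumes that a Lyapunov function exists and that the iterates stay in a compact set. It gives no rate. The threshold recursion appears earlier, for Bernoulli models, in Szita and Lőrincz [3]. Hu, Hu and Chang [4] relate batch CE to a limiting ODE. Model reference adaptive search [5] and annealing search with stochastic averaging [6] converge globally, the latter with a constant sample size, but both use importance weights and a prescribed sharpening of the target.

For rank-based Gaussian search [7], Kimura and Akimoto [8] treat the infinite-sample iteration on quadratics under a conditioning hypothesis. Gissler [9] proves linear convergence of evolution strategies to local minima. Fornasier et al. [10] obtain global results for consensus schemes from the Laplace principle, which also underlies our Lemma 2. We know of no exact asymptotic law for a streaming CE method in continuous space.

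Two further ideas are borrowed. Natural gradient ascent of a Gaussian expectation accumulates Hessians in the precision matrix [11]. One-bit sigma–delta converters have been analysed through circle rotations and discrepancy [12].

## 3 Our Contributions

Let the model and threshold steps be $\alpha_1t^{-a}$ and $\beta_1t^{-b}$. Let $\rho$ be the quantile level, $\lambda$ the mixing weight and $S$ the weight function. Define

$$\chi=\mathsf P(J_1+\dots+J_k>k\rho\ \text{ for all }k\ge1),\qquad \kappa=1-a+b,\qquad \Lambda_t=\frac{\chi\,S(H^*)\,\alpha_1}{\kappa\,\beta_1}\,t^{\kappa},$$

where the $J_k$ are independent Bernoulli$(1-\lambda)$ variables. We say that the model $N(\mu_t,\Sigma_t)$ obeys the *self-annealing law* if

$$\Lambda_t\Sigma_t\to A^{-1}\quad\text{and}\quad\Lambda_t|\mu_t-x^*|^2\to0.\tag{1}$$

Under Assumptions 1–3 we prove the following.

1. For $b<\min(a/2,1-a)$, a large fixed weight exponent and almost every $\rho$, the law holds almost surely (Theorem 1). With noisy evaluations, suitable steps give error $O(T^{-2/3+\varepsilon})$ after $T$ evaluations (Corollary 1).
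2. For all admissible steps and almost every $\rho$, the law holds with positive probability, and the model almost surely cannot concentrate faster. For the single step size of [1] this is a $1/t$ law (Theorem 2).
3. For rational $\rho\le1/10$ and $\lambda\le1/5$, the law fails almost surely (Theorem 3).

**Notation.** The Gaussian density with parameter $\theta=(\mu,\Sigma)$ is $f_\theta$, and $\mathsf E_\theta$ is its expectation. We write $z=\Sigma^{-1/2}(x-\mu)$ and $\sigma^2=\operatorname{tr}\Sigma$, and $\lambda_{\min}$ is the least eigenvalue of $\Sigma$. The symbols $\lesssim$ and $\asymp$ hide constants, and $\prec$ hides a factor $t^\varepsilon$ for every $\varepsilon>0$. A quantity is *tiny* if it is $O(t^{-c})$ for some $c>0$, and *negligible* if it is $O(t^{-c})$ for every $c$.

## 4 The Streaming Algorithm

Choose $\gamma_1$, $\mu_1$, a positive definite $\Sigma_1$, and $r\ge0$. Put $f_0=f_{\theta_1}$ and $S(y)=e^{r(y-H_u)}$.

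At iteration $t$, toss an independent coin $J_t$ with $\mathsf P(J_t=1)=1-\lambda$. Draw $X_t$ from $f_{\theta_t}$ if $J_t=1$ (a *model draw*), and from $f_0$ otherwise (an *exploration draw*). Observe a value $Y_t$ at $X_t$ and set

$$
\begin{aligned}
I_t&=\mathbb 1\{Y_t\ge\gamma_t\},\qquad W_t=S(Y_t)I_t,\\
\gamma_{t+1}&=\gamma_t+\beta_t(I_t-\rho),\\
\mu_{t+1}&=\mu_t+\alpha_tW_t(X_t-\mu_t),\\
\Sigma_{t+1}&=\Sigma_t+\alpha_tW_t\big((X_t-\mu_t)(X_t-\mu_t)^\top-\Sigma_t\big).
\end{aligned}
$$

A draw with $I_t=1$ is *elite*. An elite exploration draw is called a *hit*.

**Assumption 2.** We have $0<\lambda<1$ and $0<\rho<1-\lambda$. The steps are $\alpha_t=\alpha_1t^{-a}$ and $\beta_t=\beta_1t^{-b}$, with $0<\alpha_1<1$, $\beta_1>0$, $\frac12<a<1$ and $\frac45(1-a)<b\le a$.

**Assumption 3.** Either $Y_t=H(X_t)$, or $Y_t$ is the average of $n_t=\lceil2^{d\lfloor\log_2t\rfloor}\rceil$ independent evaluations at $X_t$, where $d>2b$. The law of an evaluation depends only on the point $x$, is supported in $[H_l,H_u]$, and has mean $H(x)$. Its variance is Lipschitz in $x$ near $x^*$.

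Assumptions 1–3 hold throughout. Two more conditions are imposed where stated.

- **(D)** For each $\varepsilon>0$, $\operatorname{dist}(k\rho,\mathbb Z)\ge c_\varepsilon k^{-1-\varepsilon}$ for all $k\ge1$ and some $c_\varepsilon>0$.
- **(F)** $b<\min(a/2,\,1-a)$.

Condition (D) holds for almost every $\rho$, and for every quadratic irrational.

### 4.1 Anatomy of the Algorithm

**Relation to CE2-ND.** These are the sampling rule and the three tracking recursions of the algorithm CE2-ND in [1]. We use the tracked moments directly as the model and allow the threshold its own step size.

CE2-ND instead moves the model toward these moments only when a comparison statistic reaches a ceiling. That gate can prevent convergence. After a reset at time $t$, the statistic needs at least a constant times $1/c_t$ steps to reach the ceiling, where $c_t$ is its gain. With $c_t=1/(t+2)$ the update times grow geometrically, so polynomial steps taken at those times are summable and the covariance cannot vanish.

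**The mechanism.** The following picture guides the proof. Once the spread of the model's function values is far below $\beta_t$, the threshold jumps across all of them. Modulo $\beta_t$ it rotates by $\rho\beta_t$ at each step, whatever the sample. If this rotation equidistributes, the time-averaged elite indicator becomes an affine function of the value, with slope $\chi/\beta_t$. Affine weights produce natural gradient ascent, so $\Sigma_t^{-1}$ gains about $\chi S(H^*)(\alpha_t/\beta_t)A$ per step. Summing gives (1).

## 5 Convergence Analysis

The recursions commute with affine maps, so we take $x^*=0$ and $A=\mathrm{Id}$. Put $F=H^*-H$, $L_t=H^*-Y_t$, $\ell_t=H^*-\gamma_t$ and $w^*=S(H^*)$. Then $F(x)\gtrsim\min(|x|^2,1)$ and

$$I_t=\mathbb 1\{L_t\le\ell_t\},\qquad W_t=w^*e^{-rL_t}I_t,\qquad\ell_{t+1}=\ell_t+\beta_t(\rho-I_t).$$

The sequence $\ell_t$ is bounded because the observations are.

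We work on blocks of indices $j\in[t/2,t]$ and abbreviate $\alpha=\alpha_t$, $\beta=\beta_t$, $\tau=t\alpha$. By Assumption 2,

$$\alpha\sqrt t,\qquad\alpha\tau,\qquad\tau\beta^{5/4}\qquad\text{are tiny.}\tag2$$

Fix a small $\eta_0>0$ and let $\nu=\beta t^{-\eta_0}$. By Hoeffding's inequality, $|L_j-F(X_j)|\le\nu$ except with negligible probability. Under (F) we also have $\sqrt\alpha\le\nu t^{-\eta_0}$. The letter $\eta$ denotes a positive number that is sufficiently small in terms of $\eta_0,a,b,m$.

Each block estimate is proved for the process stopped when its hypotheses first fail, and holds outside an event of negligible conditional probability. By a union bound and Borel–Cantelli, it then holds almost surely for all large $t$ and all subintervals. In particular, we may take all standard normal vectors drawn in the block to have norm at most $\log t$. The tools (A1)–(A4) are listed in the Appendix. Through Lemma 4, constants do not depend on $r$ unless stated.

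Cutting off $F(x)-|x|^2/2$ near the origin gives a function $\tilde F$ that equals $F$ near $0$ and has a Lipschitz Hessian between $\frac12\mathrm{Id}$ and $2\,\mathrm{Id}$. Define

$$D=|\mu|^2+\sigma^2,\quad U=\mathsf E_\theta\tilde F,\quad s^2=\operatorname{Var}_\theta\tilde F,\quad g=\mathsf E_\theta\nabla\tilde F,\quad B=\mathsf E_\theta\nabla^2\tilde F.$$

For a smooth function $\Phi(\theta)$ let

$$q_\theta(x)=\partial_\mu\Phi\cdot(x-\mu)+\langle\partial_\Sigma\Phi,(x-\mu)(x-\mu)^\top-\Sigma\rangle.$$

If $\Phi=\mathsf E_\theta\psi$, Gaussian integration by parts shows that $q_\theta$ is the projection of $\psi$ onto centred quadratic polynomials. Let $P$ be this polynomial for $\Phi=U$, and set

$$\mathcal L\Phi=\mathsf E_\theta[Pq_\theta]=\partial_\mu\Phi\cdot\Sigma g+\langle\partial_\Sigma\Phi,\Sigma B\Sigma\rangle.$$

Call $\Phi$ *$K$-regular* at $\theta$ if the map $(v,Z)\mapsto\Phi(\mu+\Sigma^{1/2}v,\ \Sigma^{1/2}(\mathrm{Id}+Z)\Sigma^{1/2})$ has first and second derivatives bounded by $K$ on $|v|+\|Z\|\le\frac12$.

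**Lemma 1.** *There is $d_0>0$ such that the following hold when $D\le d_0$.*

(a) *$U\asymp D$, $\ s^2\asymp\mathsf E_\theta P^2$, $\ \sigma^2\lesssim s\lesssim U$ and $s^2\gtrsim\lambda_{\min}U$. As $D\to0$, $\mathsf E_\theta P^2\ge(1-o(1))\lambda_{\min}U$.*

(b) *Both $R:=F-U-P$ and $\tilde F-U-P$ are $O(|x-\mu|^3+\sigma^3)$. Also $|\tilde F-U|\lesssim s(1+|z|^2)$.*

(c) *$\mathsf P_\theta(|\tilde F-y|\le\zeta s)\lesssim\sqrt\zeta+\sigma^{1/4}$ for all $y$ and all $\zeta>0$.*

(d) *$\mathcal LU=\mathsf E_\theta P^2$, $\ \mathcal Ls^2\gtrsim s^4/U$, $\ \mathcal L\Sigma^{-1}=-B$ and $\mathcal L(\Sigma^{-1}\mu)=O(D)$. The function $U$ is $O(s)$-regular and $s^2$ is $O(s^2)$-regular.*

(e) *If $U+\ell_++\nu\lesssim V$ with $V$ small, a hit has probability $O(V^{m/2})$. It changes $U$ by $O(\alpha V)$ and $s^2$ by $O(\alpha V^2)$.*

*Proof.* Taylor's formula gives $g=\nabla\tilde F(\mu)+O(\sigma^2)=\mu+O(D)$, $B=\nabla^2\tilde F(\mu)+O(\sigma)$ and $U=\frac12D+O(D^{3/2})$. Moreover $\mathsf E_\theta P^2=g^\top\Sigma g+\frac12\operatorname{tr}(B\Sigma)^2$. Expanding $\tilde F$ at $\mu$ now gives (a) and (b), since $F\ne\tilde F$ only where $|x-\mu|\gtrsim1$. Part (c) follows from (A3) applied to $P$, and Markov's inequality for the remainder at level $\sigma^{1/2}s$.

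For (d),

$$\mathcal Ls^2=\mathsf E_\theta[P(\tilde F-U)^2]=3g^\top\Sigma B\Sigma g+\operatorname{tr}(B\Sigma)^3+O(s^2\sigma^3).$$

Put $M=|\Sigma g|^2+\sigma^6$. The main terms are $\gtrsim M$. From $s^2\lesssim|g||\Sigma g|+\sigma^4$ we get $s^2\sigma^3\lesssim\sqrt U M$ and $s^4\lesssim UM$. Hence $\mathcal Ls^2\gtrsim s^4/U$. The other formulas are direct, with $\mathcal L(\Sigma^{-1}\mu)=g-B\mu$. Regularity follows from (b) by differentiating the Gaussian density.

In (e), a hit has $|X|^2\lesssim V$, so $\mu$ moves by $O(\alpha\sqrt V)$ and $\Sigma$ by $O(\alpha V)$. The derivatives of $U$ in $\mu$ and $\Sigma$ are $O(\sqrt V)$ and $O(1)$. Those of $s^2$ are $O(V^{3/2})$ and $O(V)$. ∎

The mixture and the exponential weights bring the model near the optimum, wherever the threshold is.

**Lemma 2.** *For large $r$, almost surely $\limsup_tD_t\lesssim(\log r)/r$.*

*Proof.* The recursions give

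$$D_{t+1}=D_t+\alpha_tW_t(|X_t|^2-D_t)+\alpha_t^2W_t^2|X_t-\mu_t|^2.$$

Let $F\ge c_0\min(|x|^2,1)$, and define $\delta$ by $c_0\delta^2=(m/2+2)(\log r)/r$. Write $\bar W_t$ for the conditional mean of $W_t$.

If $\ell_t<c_0\delta^2/2$, a point with $|X_t|>\delta$ is elite with negligible probability. Otherwise, exploration draws with $F\le1/r$ give $\bar W_t\gtrsim w^*r^{-m/2}$, while points with $|X_t|>\delta$ have expected weight at most $2w^*r^{-m/2-2}$. In both cases, for large $r$ and $t$, the conditional drift of $D_t$ is at most

$$\alpha_t\bar W_t(2\delta^2-D_t/2)+C\alpha_t^2(1+D_t).$$

Thus $Z_t=(D_t-4\delta^2)_+^2$ has drift at most $-\alpha_t\bar W_tZ_t+C\alpha_t^2(1+Z_t)$. By (A4), $Z_t$ converges and $\sum\alpha_t\bar W_tZ_t<\infty$.

The partial sums of $\beta_t(I_t-\rho)$ are bounded and $\alpha_t/\beta_t$ is nonincreasing. Summation by parts shows that

$$\text{the partial sums of }\alpha_t(I_t-\rho)\text{ are bounded on every path.}\tag3$$

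Since $W_t\ge S(H_l)I_t$, we have $\sum\alpha_tW_t=\infty$, and therefore $\sum\alpha_t\bar W_t=\infty$ almost surely. Hence $Z_t\to0$. ∎

We next locate the threshold. Fix $p_-=\rho/4$ and $p_+\in(\rho/(1-\lambda),1)$. Let $\pi_j$ be the distribution function of $\tilde F$ under $f_{\theta_j}$, with $p_\pm$-quantiles $Q_j^\pm$. Let $p_j$ be the conditional probability that a model draw at step $j$ is elite. Call step $j$ *selective* if $p_-/2\le p_j\le(1+p_+)/2$.

**Lemma 3.** *Assume (D) and (F), and let $r$ be large. Almost surely, for large $t$ and $j\in[t/2,t]$:*

(a) *$\ell_j$ is within $O(\beta\log^2t)$ of $[Q_j^-,Q_j^+]$. In particular $|\ell_j-U_j|\lesssim s_j+\beta\log^2t$.*

(b) *If $s_j\ge\beta t^\eta$, step $j$ is selective. If $s_j\ge\beta t^{-\eta}$, some step $i\in[j,j+3t^{3\eta}]$ is selective and has $s_i\ge s_j/2$.*

*Proof.* Let $\omega$ denote any quantity that becomes arbitrarily small when first $r$ and then $t$ is large.

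Over $n$ steps the parameters move by $\prec n\alpha$. Couple the two Gaussians through the same $z$ and use $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$. The values of $\tilde F$ then differ by $\prec\sqrt{n\alpha}$ in $L^2$. Therefore, with $n=|i-j|$,

$$\pi_j(\ell_i-(n+1)\nu)-\omega\le p_i\le\pi_j(\ell_i+(n+1)\nu)+\omega.\tag4$$

(a) Whenever $i\le j$ and $\ell_i\ge Q_j^++(j-i+1)\nu$, step $i$ is elite with probability at least $\rho+c$. This cannot hold throughout $[j/2,j]$, because $\ell$ is bounded. If it last fails at time $j-n$, then (A1) gives

$$\ell_j\le Q_j^++(n+1)\nu+C\beta-cn\beta+C\beta\sqrt n\log t\le Q_j^++C\beta\log^2t.$$

So $\ell_j$ is small and hits have probability $\omega$. The symmetric argument gives the lower bound. Finally, $|Q_j^\pm-U_j|\lesssim s_j$ by Chebyshev's inequality.

(b) The first claim follows from (a), (4) and Lemma 1(c). So let $\beta t^{-\eta}\le s_j\le\beta t^\eta$. For $i\in[j,j+3t^{3\eta}]$, condition (F) gives $s_i=(1+o(1))s_j$, and (4) with Lemma 1(c) gives $|p_i-\pi_j(\ell_i)|\le\omega$. Lemma 1(c) also gives $Q_j^+-Q_j^-\gtrsim s_j$.

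Let $y$ be the midpoint of $[Q_j^-,Q_j^+]$ and put $u_i=(\ell_i-y)/\beta_j$. By (a), $|u_i|\lesssim t^\eta$. At a non-selective step, $|u_i|\ge c_1t^{-\eta}$, and both the drift of $u_i$ toward zero and the probability of moving toward zero are bounded below.

Consider a trial of $3t^{2\eta}$ steps. Modulo one, $u_i=u_j+(i-j)\rho+O(t^{6\eta-1})$. By (A2), the last third of the trial contains an index $i$, known at time $j$, with $\operatorname{dist}(u_i,\mathbb Z)<c_1t^{-\eta}$.

Choose a large constant $K_0$ and let $K=\lceil2K_0/\min(\rho,1-\rho)\rceil$. Inward drift and bounded increments give an exponential tail. So with probability at least $\frac12$, either a selective step has occurred by time $i-K$ or $|u_{i-K}|\le K_0$. With probability bounded below, each of the next $K$ steps is selective or moves toward zero. If none is selective, then $|u_i|\le\max(\rho,1-\rho)+o(1)$. This forces $|u_i|<c_1t^{-\eta}$, so step $i$ is selective.

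Each trial thus succeeds with conditional probability bounded below, and about $t^\eta$ trials are available. ∎

**Lemma 4.** *In the setting of Lemma 3, let $[i,i')\subset[t/2,t]$ have length $n$, and let $n_\eta$ of its indices satisfy $s_j\ge\beta t^{-\eta}$. Then*

$$U_{i'}\le U_i-\alpha\beta t^{-5\eta}n_\eta+Cn\alpha\nu+o\big(\max_{i\le j<i'}U_j+\beta\big).$$

*Proof.* Write $\mathsf E_0$ for expectation under $f_0$. The drift of $U$ at step $j$ is

$$\alpha_j\big((1-\lambda)\mathsf E_\theta[WP]+\lambda\mathsf E_0[WP]\big)+O(\alpha^{3/2}),$$

and $\alpha^{3/2}\le\alpha\nu$.

*Model draws.* We have $P=L-U-R+O(\nu)$, and $W$ is a nonincreasing function of $L$. Hence $\mathsf E_\theta[WP]\le C(\nu+\sigma^3)$. This is at most $C\nu$ when $s\le\beta t^\eta$.

Now let the step be selective with $s\ge\beta t^{-\eta}/2$. The integral of $\mathsf EL-L$ over the lowest fraction $p$ of the law of $L$ is concave in $p$. It vanishes at $0$ and $1$, and its maximum is $\frac12\mathsf E|L-\mathsf EL|\gtrsim s$. The factor $e^{-rL}$ only lowers the mean of $L$ among elite draws. Therefore

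$$\mathsf E_\theta[W(L-\mathsf EL)]\le-cs\,\mathsf E_\theta W.$$

Since $\ell\lesssim(\log r)/r$, we have $\mathsf E_\theta W\ge w^*r^{-C}$. Splitting at $|z|^2=C'\log r$ gives

$$\mathsf E_\theta[W|R|]\lesssim\sigma^3(\log r)^{3/2}\,\mathsf E_\theta W\lesssim r^{-1/2}(\log r)^2\,s\,\mathsf E_\theta W.$$

Also $|\mathsf EL-U|\lesssim\sigma^3$. For large $r$ we conclude that

$$\mathsf E_\theta[WP]\le-cs\,\mathsf E_\theta W.\tag5$$

*Exploration draws.* By Lemma 1(b), $P\le2F$ at a hit. If $\ell\le\beta t^{2\eta}$, this gives $\mathsf E_0[WP]\le C(\beta t^{2\eta})^{1+m/2}\le\nu$.

Otherwise Lemma 3 gives $\ell\le(1+o(1))(U+Cs)$. Since $F(x)\sim|x|^2/2$ near zero, the $W$-weighted mean of $F$ over hits is at most $\min\{(\frac m{m+2}+\omega)\ell,\ C/r\}$, and $|R|\le\omega U$ at a hit. So, up to a negligible term, $\mathsf E_0[WP]\le0$ unless both $s\gtrsim U$ and $rU\lesssim1$. In that last case the step is selective, $\mathsf E_\theta W\gtrsim w^*$, and $\mathsf E_0[WP]\lesssim w^*r^{-m/2}s$. For large $r$ this is absorbed by (5).

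Thus every step has drift at most $C\alpha\nu$, and each selective step with $s\ge\beta t^{-\eta}/2$ gains a further $c(r)\alpha\beta t^{-\eta}$. By Lemma 3(b) there are at least $n_\eta/(4t^{3\eta})-1$ such steps. The increments of $U$ are $\prec\alpha(U+\beta)$. Apply (A1) with each dyadic bound on $\max U_j+\beta$, and use (2). ∎

The next lemma is the core of the argument. It replaces elite selection by linear weights, and does not need (F).

**Lemma 5.** *Assume (D). Let $[i,i')\subset[t/2,t]$, and let $\Phi$ and $K$ be known at time $i$. Suppose that at each $j\in[i,i')$ the function $\Phi$ is $K$-regular and*

$$D_j\le d_0,\qquad s_j\le\beta t^{-\eta},\qquad|\ell_j-U_j|\le\beta\log^3t.$$

*Let $N$ be the number of hits in the interval, and $h_j=\chi S(H^*-U_j)\alpha_j/\beta_j$. Then*

$$\Phi(\theta_{i'})-\Phi(\theta_i)=-\sum_j(h_j+O(\alpha))\,\mathcal L\Phi(\theta_j)+\sum_{\rm hits}\big(\Phi(\theta_{j+1})-\Phi(\theta_j)\big)+O_\prec(K\mathcal E),$$

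*where*

$$\mathcal E=\alpha\Big(\sqrt t+N+\sum_j\big(s_j^2/\beta+\sigma_j\beta+\beta^2\big)\Big).$$

*Proof.* Take $K=1$ and put $q_j=(\alpha_j/\alpha)q_{\theta_j}$. A model draw changes $\Phi$ by $\alpha W_jq_j(X_j)+O_\prec(\alpha^2)$. By (A1), the model draws together contribute

$$(1-\lambda)\alpha\sum_jG_j(\ell_j)+O_\prec(\alpha\sqrt t),\qquad G_j(x)=\mathsf E_{\theta_j}[S(Y)q_j(X);\,L\le x].\tag6$$

*Step 1: the rotation.* Cut the interval into windows, starting a new one after each hit, at each power of two, and after $\sqrt t$ steps. There are $O(\sqrt t+N)$ windows. An error $\prec1$ per window in $\sum G_j(\ell_j)$ is therefore admissible.

Within a window the observation law is fixed, and regularity gives $\int|q_{j+1}f_{\theta_{j+1}}-q_jf_{\theta_j}|\prec\alpha$. Let $i_0$ be the first index of the window, and let $\|\cdot\|_{\rm BV}$ denote total variation on the line. Then

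$$\|G_{j+1}-G_j\|_{\rm BV}\prec\alpha,\qquad\|G_{i_0}\|_{\rm BV}+\sum_j\|G_{j+1}-G_j\|_{\rm BV}\lesssim1.\tag7$$

Put $y=U_{i_0}$, $\beta'=\beta_{i_0}$ and $\delta=t^{-\eta/2}$. Since $U$ is $O(s)$-regular, $|U_j-y|\le\beta t^{-\eta}$ in the window. So model draws satisfy $|L-y|\le\delta\beta'$, except with negligible probability. Define

$$v_j=\frac{\ell_{i_0}-y}{\beta'}+\sum_{i_0\le k<j}(\rho-I_k).$$

Summation by parts gives $\ell_j=y+\beta'(v_j+O_\prec(t^{-1/2}))$ and $|v_j|\lesssim\log^3t$.

Let $\psi_j\in[-\frac12,\frac12)$ equal $v_j$ modulo one. This sequence is an exact rotation by $\rho$, known at time $i_0$. Call $j$ *resonant* if $|\psi_j|\le2\delta$.

If $|v_j|>2\delta$, then $I_j=J_j\mathbb 1\{v_j>0\}$ unless step $j$ is a hit, and $G_j(\ell_j)$ is negligibly close to $0$ or to $G_j(\infty)$. We bound $G_j(\infty)$ in Step 4. The remaining indices are the resonant ones with $v_j=\psi_j$.

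At those indices we may replace $\ell_j$ by $y+\beta'\psi_j$. Indeed, by (A2) the intervals joining these two points overlap with multiplicity $\prec1$, so (7) bounds the cost by $\prec1$ per window.

*Step 2: the constant $\chi$.* Let $k_0=2\lceil\log^5t\rceil$, and let $j\ge i_0+k_0$ be resonant. Put $\tilde v_l=v_l-\psi_j$. For $1\le k\le k_0$ we have $\tilde v_{j-k}\equiv-k\rho\pmod1$, so (D) gives $|\tilde v_{j-k}|>4\delta$. Thus on $[j-k_0,j)$,

$$\tilde v_{l+1}=\tilde v_l+\rho-J_l\mathbb 1\{\tilde v_l>0\}.$$

Recall that $|\tilde v_l|\lesssim\log^3t$. In the second half of this range $\tilde v_l>-1$ throughout. It is also negative at least once there, because $\rho<1-\lambda$.

For $k\le k_0/2$ we therefore have $\tilde v_{j-k+1}\ge\lfloor k\rho\rfloor-k\rho+\rho$, with equality if $\tilde v_{j-k}<0$. Each later increment is at least $\rho-J_l$, with equality after the last negative value. This yields the Lindley-type formula

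$$\tilde v_j=\max_{1\le k\le k_0/2}\big(\lfloor k\rho\rfloor-J_{j-1}-\dots-J_{j-k+1}\big).$$

Hence $v_j=\psi_j$ exactly when $1+J_{j-1}+\dots+J_{j-k+1}>k\rho$ for all $k\le k_0/2$. Let $E_j$ be the indicator of this condition. It is independent of the past at time $j-k_0$, and its mean is $\chi/(1-\lambda)$ up to a negligible error.

We may replace $E_j$ by its mean. First replace $G_j$ by $G_{j-k_0}$, at total cost $\prec t\alpha\le\sqrt t$. Then extend each window's rotation by $k_0$ steps, at cost $O(k_0)$ per window, so that the coefficient of $E_j$ is known at time $j-k_0$. The centred sum over all windows now splits into $k_0$ martingales with bounded increments, and is $\prec\sqrt t$ by (A1).

*Step 3: equidistribution.* Write $G_j$ as $G_{i_0}$ plus its successive differences. Apply (A2) to each term, restricted to $|\psi|\le2\delta$, and use (7). This gives

$$\sum_{j\ \rm resonant}G_j(y+\beta'\psi_j)=\sum_j\int_{-2\delta}^{2\delta}G_j(y+\beta'\psi)\,d\psi+O_\prec(1).$$

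Up to a negligible error, the integral equals $\mathsf E_{\theta_j}[q_j\Psi(L)]/\beta'$, where $\Psi(x)=S(H^*-x)(y+2\delta\beta'-x)$.

*Step 4: expansion.* Let $\mathsf v(x)$ be the variance of one evaluation. Then

$$\mathsf E[\Psi(L)\mid X]=\Psi(F)+\Psi''(F)\,\mathsf v(X)/(2n_j)+O(n_j^{-2}),$$

with $1/n_j\lesssim\beta^2$. For exact evaluations only the first term is present. The polynomial $q_j$ is centred and $\Psi''(F)\mathsf v$ is Lipschitz near zero. The model leaves that neighbourhood with negligible probability, since $\sigma_j^2\lesssim\beta$. Consequently

$$\mathsf E_{\theta_j}[q_j\Psi(L)]=\frac{\alpha_j}\alpha\Psi'(U_j)\,\mathcal L\Phi+O(s_j^2+\sigma_j\beta^2+\beta^4),$$

and $\Psi'(U_j)=-S(H^*-U_j)+O(\beta)$. The same expansion gives $G_j(\infty)=O(|\mathcal L\Phi|+s_j^2+\beta^2)$.

Finally $\beta'/\beta_j=1+O(t^{-1/2})$ and $|\mathcal L\Phi|\lesssim s_j\le\beta$, so replacing $\beta'$ by $\beta_j$ is admissible. Substituting into (6) proves the lemma. ∎

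We now show that the algorithm enters this regime by itself and stays there. The danger is that the covariance collapses before the mean arrives. The hits prevent this.

**Lemma 6.** *Assume (D) and (F), and let $r$ be large. Put $\bar s=\beta t^{-\eta}$ and define $V_*$ by $V_*^{3+m/2}=\beta^3t^{-5\eta}$. Almost surely, $U_t\le2V_*$ and $s_t\le\bar s$ for all large $t$.*

*Proof.* Both $V_*$ and $\beta/V_*$ are tiny. By Lemmas 2 and 3, Lemma 5 applies wherever $s_j\le\bar s$.

*Step 1: the spread recovers.* For a small level $V=2^kV_*$ with $k\ge0$, let

$$n=\big\lceil\beta^2t^{-3\eta}/(\alpha V^{2+m/2})\big\rceil.$$

Then $n\alpha\beta\lesssim V_*t^{2\eta}$, and by (F) the number $nV^{m/2}$ is at least a positive power of $t$. We claim:

> If $U\in[V/2,2V]$ during $2n$ consecutive steps, then $s\ge\beta t^{-3\eta}$ at $n/2$ or more of them.

This is clear if $s>\bar s/2$ during the first $n$ steps. Otherwise consider the $n$ steps that follow a time with $s\le\bar s/2$. While $s\le\bar s$ we have $\ell\asymp V$, so $N\lesssim nV^{m/2}$. The error $\mathcal E\lesssim\alpha\sqrt t+\beta^2/V^2+n\alpha\beta$ is then tiny. Apply Lemma 5 to $s^2$. The drift term is nonpositive, and the hits add $O(N\alpha V^2)=O(\bar s^2t^{-\eta})$. Hence $s\le\bar s$ during all $n$ steps.

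Next put $\vartheta=\beta^2t^{-4\eta}/V$ and $\Phi=\vartheta\operatorname{tr}(\Sigma+\vartheta\,\mathrm{Id})^{-1}\in[0,m]$. This function is $O(1)$-regular and $|\mathcal L\Phi|\lesssim\vartheta$. Its drift term in Lemma 5 is $O(n\alpha\vartheta/\beta)=o(1)$.

The ratio $\alpha V/\vartheta$ is tiny by (F). The Sherman–Morrison formula therefore shows that a hit changes $\Phi$ by at most

$$C\alpha-c\,\frac\alpha\vartheta\,(\mathbf e\cdot(X-\mu))^2\,\mathbb 1\{\lambda_{\min}\le\vartheta\},$$

where $\mathbf e$ is a unit eigenvector for $\lambda_{\min}$. Exploration draws in a ball of radius $c\sqrt V$ about zero are elite. So at each step with $\lambda_{\min}\le\vartheta$, the subtracted term has conditional mean $\gtrsim\alpha V^{1+m/2}/\vartheta\asymp t^\eta/n$.

Since $\Phi$ is bounded, (A1) allows only $O(nt^{-\eta})$ such steps. At all others, $s^2\gtrsim\vartheta V=\beta^2t^{-4\eta}$ by Lemma 1(a). The claim follows.

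*Step 2: the mean loss falls.* Consider $n'$ consecutive steps with $U\in[V/2,2V]$. Apply Lemma 4 with $3\eta$ in place of $\eta$. If $n'<4n$, then $U$ rises by at most $o(V)$. If $n'\ge4n$, the claim shows that it changes by at most $-n'\alpha\beta t^{-16\eta}+o(V)$.

Thus $U$ cannot climb from $V$ to $2V$, and it cannot remain in $[V/2,2V]$ for $t^{17\eta}/(\alpha\beta)$ steps. There are $O(\log t)$ levels, and $a+b<1$. So $U$ passes below $V_*$ before time $0.6t$, and $U\le2V_*$ on $[0.6t,t]$.

*Step 3: the spread stays small.* Some time in $[0.6t,0.8t]$ has $s\le\bar s/2$, since otherwise Lemma 4 would make $U$ negative. Suppose that $s$ later crosses from $\bar s/2$ to above $\bar s$ in $n$ steps, staying between these values on the way. Lemmas 1 and 5 bound the increase of $s^2$ by

$$o(\bar s^2)+n\alpha\bar s^2\Big(-c\,\frac{\beta t^{-2\eta}}{V_*}+C\,\frac{\beta t^{-3\eta}}{V_*}+t^\varepsilon\big(V_*^{m/2}+\beta\big)\Big).$$

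The terms in the bracket come from the drift, the hits and $\mathcal E$, respectively. Since $V_*^{m/2}\le(\beta/V_*)^3$, the bracket is negative for small $\eta$ and $\varepsilon$. No such crossing occurs. ∎

**Lemma 7.** *Assume (D). The law (1) holds almost surely on the event that, for some $\eta>0$ and all large $t$,*

$$s_t\le\beta t^{-\eta},\qquad|\ell_t-U_t|\lesssim\beta\log^2t,\qquad\tau U_t^{m/2}\le t^{-\eta}.$$

*If also $a+b<1$, then $|\mu_t|^2\prec\alpha\beta+\tau^2\beta^6$ on this event.*

*Proof.* Work on $[i,t]$ with $i=\lceil t/2\rceil$, and write $\Lambda=\Lambda_t\asymp\tau/\beta$. By Lemma 1(e) and (2), $\alpha N$ is tiny. So is $\alpha\sum(\sigma_j\beta+\beta^2)\lesssim\tau\beta^{3/2}$.

Apply Lemma 5 to $U$ with $K=C\beta$. Since $\mathcal LU\asymp s^2$, the remaining part of $\mathcal E$ is absorbed by the drift term, and we obtain $\alpha\sum s_j^2/\beta\lesssim\max U_j+\beta$. Hence $\mathcal E$ is tiny. Also $B_j\to\mathrm{Id}$ and $h_j\sim\Lambda_{j+1}-\Lambda_j$.

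*(i) No collapse.* Apply Lemma 5 to the entries of $\Sigma^{-1}$ with $K=C(\|\Sigma_i^{-1}\|+\Lambda)$, stopping if $\|\Sigma_j^{-1}\|$ exceeds $2(\|\Sigma_i^{-1}\|+\Lambda)$. We get

$$\Sigma_j^{-1}=\Sigma_i^{-1}+(\Lambda_j-\Lambda_i)\,\mathrm{Id}+\sum_{\rm hits}\Delta\Sigma^{-1}+o(K).\tag8$$

At a hit, $\Delta\Sigma^{-1}\preceq C\alpha\Sigma^{-1}$. So the stop never occurs, and $\|\Sigma_j^{-1}\|\le\|\Sigma_i^{-1}\|+\Lambda_j-\Lambda_i+o(K)$. Since $\Lambda_i/\Lambda_t\to2^{-\kappa}<1$, iterating over blocks gives $\limsup\|\Sigma_t^{-1}\|/\Lambda_t\le1$.

*(ii) The mean loss falls below $\beta$.* By (i) and Lemma 1(a), $h_j\mathcal LU\ge(\kappa-o(1))U_j/j$. Lemma 5 and Lemma 1(e) give, for $i\le k\le k'\le t$,

$$U_{k'}\le U_k-(\kappa-o(1))\sum_{k\le j<k'}\frac{U_j}j+t^{-c}(U_i+\beta).\tag9$$

In particular $U$ is nonincreasing up to the last term. Split $[i,t]$ into a large fixed number of pieces of equal logarithmic length, and apply (9) to each. For any $\kappa'<\kappa$ this gives $U_t\le2^{-\kappa'}U_i+O(t^{-c}\beta)$. Since $\kappa>b$, the ratio $U_t/\beta_t$ is tiny.

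*(iii) The covariance.* Now $|\ell_j|\prec\beta$, so $N\prec1+t\beta^{5/2}$. Each hit changes $\Sigma^{-1}$ by $\prec\alpha\beta\Lambda^2$. The sum over hits in (8) is therefore $\prec\Lambda(\alpha\tau+\tau^2\beta^{5/2})$, which is $o(\Lambda)$ by (2). Iterating (8) gives $\Sigma_t^{-1}/\Lambda_t\to\mathrm{Id}$.

*(iv) The mean.* Put $\xi=\Sigma^{-1}\mu$. By (iii), its coordinates are $O(\Lambda^{1/2}+|\xi|)$-regular. By Lemma 1(d), its drift over the block is $O(1+\sqrt\beta\max|\xi_j|)$. At a hit,

$$\xi_{j+1}-\xi_j=\alpha_jW_j\Sigma_{j+1}^{-1}\big(X_j-(X_j-\mu_j)(X_j-\mu_j)^\top\xi_j\big)=O_\prec\big(\alpha\Lambda(\sqrt\beta+\beta|\xi_j|)\big).$$

Apply Lemma 5 with $K=C(\Lambda^{1/2}+|\xi_i|)$, stopping as in (i). All coefficients of $\max|\xi_j|$ are tiny, so

$$|\xi_t|\le(1+t^{-c})|\xi_i|+O_\prec\Big(1+\Lambda^{1/2}\mathcal E+\Lambda\sqrt\beta\,(\alpha+\tau\beta^{5/2})\Big).\tag{10}$$

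By (2), the last term is $\Lambda^{1/2}$ times a tiny factor. Summing over blocks gives $|\xi_t|=o(\Lambda_t^{1/2})$, which completes the proof of (1).

If $a+b<1$, then $\sigma^2\asymp\Lambda^{-1}\lesssim\beta^2$ and $s^2\lesssim\sigma^2U\lesssim\beta^3$. Hence $\mathcal E\prec\alpha\sqrt t+\tau\beta^2$. Summing (10) and dividing by $\Lambda$ gives $|\mu_t|\prec\sqrt{\alpha\beta}+\tau\beta^3$. ∎

We can now state the main theorem.

**Theorem 1.** *Let Assumptions 1–3, (D) and (F) hold. There is a finite $r^*$ such that for every fixed $r\ge r^*$, almost surely,*

$$\Lambda_t\Sigma_t\to A^{-1},\qquad\Lambda_t|\mu_t-x^*|^2\to0,\qquad\int\Big|f_{\theta_t}-\frac{f_0\,e^{\Lambda_tH}}{\int f_0\,e^{\Lambda_tH}}\Big|\,dx\to0.$$

*Moreover, for every $\varepsilon>0$, almost surely*

$$H^*-H(\mu_t)=O\big(t^{-\min(a+b,\ 2a+6b-2)+\varepsilon}\big).$$

*Proof.* For $m\ge5$ we have $V_*^{m/2}\le\beta^{15/11}$, so $\tau V_*^{m/2}$ is tiny by (2). Lemmas 3 and 6 thus supply the hypotheses of Lemma 7, which gives (1) and the last bound.

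Rescale by $x\mapsto\Lambda_t^{1/2}(x-x^*)$. The model density converges pointwise to that of $N(0,A^{-1})$ by (1), and the Gibbs density does so by Laplace's method. Scheffé's lemma gives convergence in $L^1$. ∎

### 5.1 Exegesis of Theorem 1

The exponent $r$ is fixed, yet the inverse temperature $\Lambda_t$ diverges. The cooling comes from the ratio of the two step sizes, and its exponent does not depend on the dimension. The covariance also learns the inverse Hessian at the global optimum.

A motivation of [1] was the use of estimated function values. Theorem 1 covers this case, and the variance may depend on the point.

**Corollary 1.** *Let Assumptions 1–3 and (D) hold, with $a=\frac34-\varepsilon'$, $b=\frac14$ and $d=\frac12+\varepsilon'$. Given $\varepsilon>0$, take $\varepsilon'>0$ small and $r\ge r^*$. If $T$ is the number of noisy evaluations used up to iteration $t$, then almost surely $H^*-H(\mu_t)=O(T^{-2/3+\varepsilon})$.*

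*Proof.* These exponents satisfy (F). Theorem 1 gives the error $O(t^{-1+3\varepsilon'})$, and $T\asymp t^{3/2+\varepsilon'}$. ∎

For comparison, $2/3$ is the minimax exponent for strongly convex functions of this smoothness under Gaussian noise [13]. Our bound is asymptotic for each objective, and we do not claim that it is uniform.

We turn to general steps, including the choice $\alpha_t=\beta_t$ of [1]. For that choice $\Lambda_t=\chi S(H^*)\,t$, whatever the value of $a$.

**Theorem 2.** *Let Assumptions 1–3 and (D) hold, with any $r\ge0$.*

(a) *Almost surely, either (1) holds or $\limsup t^{b+\eta}(|\mu_t-x^*|^2+\operatorname{tr}\Sigma_t)=\infty$ for every $\eta>0$. In particular, the event $|\mu_t-x^*|^2+\operatorname{tr}\Sigma_t=o(1/\Lambda_t)$ has probability zero.*

(b) *The law (1) holds with positive probability.*

*Proof.* (a) Suppose that $U_t=O(\beta t^{-\eta})$. When $\ell_t>\beta$, a step is elite with probability at least $1-\lambda-o(1)$. When $\ell_t<-\beta$, it is elite with negligible probability. The drift is inward in both cases, so $|\ell_t|\le\beta\log^2t$ eventually. Lemma 7 then applies. The last assertion follows because $\kappa>b$.

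(b) Fix a small $\eta$ and call time $i$ *good* if

$$U_i\le\beta_ii^{-\eta},\qquad\|\Sigma_i^{-1}\|\le(1+\eta)\Lambda_i,\qquad|\ell_i|\le\beta_i\log^2i.$$

Start at a large good time $i$, put $t=2i$, and stop if $U$ exceeds $2\beta_ii^{-\eta}$. The drift argument in (a) keeps $|\ell_j|\lesssim\beta\log^2t$, so the block estimates of Lemma 7 apply. Because $U\lesssim\beta$, the exponent $c$ in (9) does not depend on $\eta$, and we may take $\eta<c$.

By (8), $\|\Sigma_j^{-1}\|\le(1+2\eta)\Lambda_j$ throughout. So (9) holds with $\kappa/(1+2\eta)>b+\eta$ in place of $\kappa$, and the stop never occurs. At the end of the block, (8), (9) and the inward drift show that $2i$ is good. The conditional probability of failure is negligible, uniformly over good states. Hence, with probability at least $\frac12$, these bounds persist through all later blocks, and (a) gives (1).

It remains to reach a large good time $i$ with positive probability. Put $\varrho^2=\beta_ii^{-2\eta}$, and order the $2m$ points $\pm\varrho\,\mathbf e_k$ on the coordinate axes cyclically. Require each draw before time $i$ to lie within $\varrho/(10m)$ of the current point, moving to the next point after each elite draw. Require also that the observation errors be at most $\beta_i$ on $[i/4,i]$. This event has positive probability because $f_0>0$.

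By (3), the product of the factors $1-\alpha_jW_j$ over any $i/8$ of these steps is negligible. Therefore $U_j\lesssim\varrho^2$ on $[i/2,i]$, and $|\ell_i|\lesssim\beta_i$. During one cycle in this range the mean moves by $O(\alpha_i\varrho)$, so the $2m$ elite matrices $(X-\mu)(X-\mu)^\top$ sum to at least $c\varrho^2\mathrm{Id}$. Their weights in $\Sigma_i$ are comparable, so $\Sigma_i\succeq c\varrho^2\mathrm{Id}$. Since $\varrho^2\Lambda_i\to\infty$, time $i$ is good. ∎

The ideal CE iteration contracts geometrically on $-|x|^2$ from a centred isotropic Gaussian. Theorem 2 shows that the streaming recursions do not inherit this speed.

Finally, an arithmetic condition on $\rho$ cannot be avoided. The next theorem includes every value of $\rho$ in the parameter table of [1].

**Theorem 3.** *Let Assumptions 1–3 hold, with $\rho\le1/10$ rational, $\lambda\le1/5$ and any $r\ge0$. Then (1) has probability zero. This remains true if $\Lambda_t$ is multiplied by any positive constant.*

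*Proof.* Let $\rho$ have denominator $q$, and work on the event that the law holds. For some tiny $\delta$, model draws then have $|L_t|\le\delta\beta_t$. Put $u_t=\ell_t/\beta_t$. As in Theorem 2(a), $|u_t|\le\log^2t$ eventually. We have

$$u_{t+1}=u_t+\rho-I_t+(1-\beta_{t+1}/\beta_t)u_{t+1}.$$

Thus $u_t$ agrees modulo $1/q$ with $\phi_t=u_1+\sum_{j<t}(1-\beta_{j+1}/\beta_j)u_{j+1}$.

Fix a small $\epsilon<1/(5q)$, and write $\langle\cdot\rangle$ for the average over $[t,(1+\epsilon)t]$. Telescoping $u$ and $u^2$ gives

$$\langle I\rangle=\rho+o(1),\qquad\rho\langle u\rangle=\langle uI\rangle-\tfrac12\rho(1-\rho)+o(1).\tag{11}$$

An excursion of $u$ above $\delta$ starts below $\rho+o(1)$ and ends with an elite draw. Excursions therefore occur with frequency at most $\rho+o(1)$. Each has length $\prec1$ and is dominated by the walk with increments $\rho-J_j$ started at $0.11$.

Let $\Gamma(u)=(2u^2+2u+0.1)\mathbb 1\{u>0\}$. For $0<u\le1-\rho$, its expected decrease along this walk is at least $\Gamma(u)-0.2\,\Gamma(u+0.1)\ge u$. For $u>1-\rho$, it is at least $0.7(4u+2)-2\ge u$. So an excursion has expected area at most $\Gamma(0.11)<0.35$.

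By (A1), $\langle u_+\rangle\le0.35\rho+o(1)$. Since $-\delta\le uI\le u_+$, equation (11) gives

$$\langle u\rangle\le-0.1+o(1),\qquad\langle|u|\rangle\le1.$$

Now $1-\beta_{j+1}/\beta_j\sim b/j$. Hence $\phi_t\to-\infty$, its increments tend to zero, and it varies by at most $\epsilon$ on $[t,(1+\epsilon)t]$. Infinitely often $\phi_t$ is within $o(1)$ of $1/(2q)$ modulo $1/q$. For each such $t$ we have $|u_j|\ge1/(4q)$ on the whole interval $[t,(1+\epsilon)t]$.

On such an interval, whether a model draw is elite does not depend on its position. The drift of $\log\det\Sigma$ from model draws is then $O_\prec(\alpha(s+\beta^2)+\alpha^2)$ per step, and its sum is tiny. The martingale part is $\prec\alpha\sqrt t$. The hits contribute $\prec\alpha\tau+\tau^2\beta^{5/2}$, as in Lemma 7(iii). So $\log\det\Sigma$ changes by $o(1)$.

The law requires the change $-m\kappa\log(1+\epsilon)+o(1)$. This is a contradiction. ∎

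## 6 Conclusion

Under Assumptions 1–3, (D) and (F), with a large fixed weight exponent, the ungated streaming CE recursions reach the global optimum almost surely and follow the explicit cooling law (1). The rate comes from the rotation of the threshold, and the law can fail when the quantile level is rational.

The results are asymptotic and give no useful bound on the time at which the law sets in. For a single step size we have proved the law with positive probability and ruled out faster convergence. Whether it holds there with probability one remains open.

## Appendix: Standard Tools

**(A1) Azuma and Chernoff bounds.** Each of the following holds outside an event of negligible probability. A sum of $n\le t$ martingale differences bounded by $M$ is $O(M\sqrt n\log t)$. If $Z$ is a sum of adapted variables in $[0,M]$ and $\bar Z$ is the sum of their conditional means, then $\frac12\bar Z-M\log^2t\le Z\le2\bar Z+M\log^2t$.

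**(A2) Discrepancy and Koksma's inequality** [14, Chapter 2]. Under (D), for every $\varepsilon>0$, every function $G$ of bounded variation on the circle, and all $x$ and $n$,

$$\Big|\sum_{k<n}G(x+k\rho)-n\int G\Big|\le C_\varepsilon n^\varepsilon\|G\|_{\rm BV}.$$

**(A3) Anti-concentration** [15]. A nonconstant quadratic polynomial $P$ of a Gaussian vector satisfies $\mathsf P\big(|P-y|\le\zeta\sqrt{\operatorname{Var}P}\big)\le C\sqrt\zeta$ for all $y$ and all $\zeta>0$.

**(A4) Almost supermartingales** [16]. Let $Z_t,a_t,b_t,c_t$ be nonnegative and adapted, with $\mathsf E[Z_{t+1}\mid\mathcal F_t]\le(1+a_t)Z_t+b_t-c_t$ and $\sum(a_t+b_t)<\infty$. Then, almost surely, $Z_t$ converges and $\sum c_t<\infty$.
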